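# Non-unique spike controls for the heat equation: examples in every dimension n ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the approximate controllability of the Dirichlet heat equation by Borel measures of minimal norm supported in $\bar\omega\times[T_0,T_1]$. When $\omega$ is the whole domain, the optimal measure is unique and acts only at time $T_1$. We show that neither property extends to general control regions. For every $n\ge3$ we construct a smooth bounded domain of $\mathbb R^n$, a smooth control region with two components and a smooth target for which the optimal measures form an infinite-dimensional set. Two of them are mutually singular, and none acts at time $T_1$. For $n=1$ the optimal measure is unique if $\omega$ has finitely many components. The case $n=2$ is left open.

*Keywords:* Heat equation; Approximate controllability; Spike controls; Non-uniqueness; Spectral inequality

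## 1. Introduction

This paper is concerned with the uniqueness of the controls of minimal measure for the heat equation. Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, let $\omega\subset\Omega$ be open and non-empty with finitely many components, and let $0<T_0<T_1<T$. Put $Q_0=(\Omega\cap\bar\omega)\times[T_0,T_1]$. Given $u$ in the space $\mathcal M(Q_0)$ of real Borel measures, let $y_u$ solve

$$
\begin{cases} y'-\Delta y=u&\text{in }\Omega\times(0,T),\\ y=0&\text{on }\partial\Omega\times(0,T),\\ y(0)=0&\text{in }\Omega.\end{cases}
$$

Writing $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, the final state is characterized by

$$
(y_u(T),g)=\int_{Q_0}(e^{(T-t)\Delta}g)(x)\,du(x,t)\qquad\forall g\in L^2(\Omega). \tag{1}
$$

For $\|y_d\|>\varepsilon>0$, Casas and Zuazua [1] studied the problem

$$
(\mathrm P)\qquad \min\{\|u\|_{\mathcal M(Q_0)}:\ \|y_u(T)-y_d\|\le\varepsilon\}.
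$$

Their main conclusions are that the optimal measure has a support of Lebesgue measure zero, is concentrated at $t=T_1$, and is unique. For $\omega=\Omega$ the last two properties have a short explanation. An optimal measure is carried by the *contact set*, where an adjoint state $\varphi$ has maximal modulus. The maximum principle puts this set in $\{t=T_1\}$, and a measure acting at a single instant is determined by its final state. Uniqueness holds for the same reason in the identification of sparse initial data [2,3]. See [4] for other problems with space-time measures.

If $\omega\ne\Omega$, the contact set may also meet $\partial\omega\times(T_0,T_1)$. Uniqueness is still plausible, because this part of the set is very thin. It satisfies the two analytic equations $\varphi^2=\text{const}$ and $\partial_t\varphi=0$, and it contains no segment $\{x\}\times I$. The difference of two solutions would be a source on such a set that takes the state from rest exactly back to rest.

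We prove that this does happen, in suitable smooth domains of every dimension $n\ge3$. For a smooth $\omega$ with two components and a smooth target, (P) has an infinite-dimensional set of solutions, two of which are mutually singular. All the solutions are supported in $\partial\omega\times(T_0,T_1)$. Thus uniqueness and concentration at $T_1$ both require some restriction on the geometry, and smoothness is not enough.

The closest results that we know concern control from thin sets. Burq and Moyano [5] obtained null controls that are measures on sets of dimension slightly less than $n$, acting at a sequence of instants. Green, Le Balc'h, Martin and Orsoni [6] treated all sets of dimension greater than $n-1$, and some special sets of lower dimension, with controls acting during a time interval. Galkowski and Léautaud [7] used single and double layers on a fixed hypersurface. Castro and Zuazua [8] obtained approximate controllability from oscillating manifolds.

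None of these results covers our contact set. It is an analytic manifold of codimension two in space-time, and for $n=3$ it is a moving curve that never visits a point twice. Moreover, we cannot choose it freely, since it is dictated by an adjoint state. We perturb $\partial\Omega$ instead, as in the study of generic properties of eigenfunctions [9]. This moves the eigenfunctions and the contact set together, and the main difficulty is to prove, quantitatively, that the two effects do not cancel. We do so by examining the complex singularities of the shape derivative. The proof is completed by two known devices: a net argument from random matrix theory [10] and the iteration of Lebeau and Robbiano [11].

We set $d=n-1$ and $x=(x',x_n)$. The map $\sigma$ changes the sign of the first coordinate, and *even* and *odd* refer to $\sigma$ unless stated otherwise. Closed real and complex balls are denoted by $B(z,t)$ and $\mathbb B(z,t)$. The product $z\cdot w$ in $\mathbb C^d$ is bilinear. Finally, $E_\Lambda(\Omega)$ is the real span of the even Dirichlet eigenfunctions with eigenvalue at most $\Lambda$. On this space $e^{s\Delta}$ is defined for all complex $s$.

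The paper is organized in the following way. Section 2 states the main theorem and deduces it from a spectral inequality on the contact set. The perturbed domains are introduced in Section 3, the shape derivative is analyzed in Section 4, and the spectral inequality is proved in Section 5. Section 6 discusses the dimensions one and two.

## 2. Analysis of the solution set of (P)

Until Section 6 we assume $n\ge3$. We start from a domain with the following property.

**(H)** $\Omega_0$ is bounded, convex, of class $C^\infty$ and invariant under $\sigma$, and it coincides with $\{x_n>0\}$ in the cylinder $\{|x'|<3,\ |x_n|<3\}$. It has two simple Dirichlet eigenvalues $\mu_1<\mu_2$ with odd eigenfunctions $\psi_1,\psi_2$. The functions $h_j=\partial_n\psi_j(\cdot,0)$ are linearly independent on $\{|x'|<3\}$.

Such domains exist. Take the box $\prod_{i<n}(-a_i,a_i)\times(0,a_n)$, with $a_i>3$ and the numbers $a_i^{-2}$ rationally independent. Its spectrum is simple, and the eigenfunctions

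$$
\sin\frac{j\pi x_1}{a_1}\ \sin\frac{\pi x_n}{a_n}\prod_{1<i<n}\cos\frac{\pi x_i}{2a_i},\qquad j=1,2,
$$

have the required properties. Exhaust the box by smooth, convex, symmetric domains obtained by rounding its edges. The eigenvalues converge. The eigenfunctions converge in $L^2$, and hence in $C^1$ locally near the flat face. So (H) holds for a sufficiently slight rounding.

**Theorem 1.** *Let $n\ge3$ and let $\Omega_0$ satisfy* (H). *There are $C^\infty$ domains $\Omega$, arbitrarily close to $\Omega_0$ in the $C^\infty$ topology, with the following property. For all $0<T_0<T_1<T$ and $\varepsilon>0$, there exist a $C^\infty$ open set $\omega\Subset\Omega$ with two components and a target $y_d\in C^\infty(\bar\Omega)$, with $\|y_d\|>\varepsilon$, such that:*

*(i) the set of solutions of* (P) *is infinite-dimensional and contains two mutually singular measures;*

*(ii) every solution is supported in $\partial\omega\times(T_0,T_1)$.*

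The domains are provided by the next result, which is proved in Sections 3–5.

**Theorem 2.** *Let $n\ge3$ and let $\Omega_0$ satisfy* (H). *There are $\sigma$-invariant $C^\infty$ domains $\Omega$, arbitrarily close to $\Omega_0$ in the $C^\infty$ topology, with the following properties.*

*(a) $\Omega$ has odd eigenfunctions $\psi_1,\psi_2$ with eigenvalues $\mu_1<\mu_2$. There are a ball $B(z_0,r_1)\subset\mathbb R^d$ with $\sigma z_0\ne z_0$, analytic functions $\gamma,\tau$ on it, and a unit vector $e_0$, such that $\kappa(\xi):=(\xi,\gamma(\xi))\in\Omega$ and*

$$
\psi_j(\kappa(\xi))=e^{\mu_j\tau(\xi)},\qquad j=1,2. \tag{2}
$$

*Moreover, $e_0\cdot\nabla\tau>0$, and the functions $\theta_j=\mu_j^{-1}\log\psi_j$ satisfy $\partial_n(\theta_2-\theta_1)\neq0$ at $\kappa(z_0)$.*

*(b) There are numbers $\Lambda_k>1$, $k\geq1$, with $\Lambda_{k+1}=\Lambda_k^{11/10}$, for which the following holds. Put*

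$$
\xi_k=z_0+2^{-k}r_1e_0,\qquad B_k=B(\xi_k,\Lambda_k^{-1/2})\subset B(z_0,r_1),\qquad s_k=\min_{B_k}\tau .
$$

*For every ball $D\subset B(0,1)$ there is $C_D$ such that, with $D_k=\xi_k+\Lambda_k^{-1/2}D$,*

$$
\|g\|\le e^{C_D\Lambda_k^{5/6}}\max_{\xi\in D_k}\big|(e^{(\tau(\xi)-s_k)\Delta}g)(\kappa(\xi))\big|\qquad\forall g\in E_{\Lambda_k}(\Omega),\ \forall k\ge1. \tag{3}
$$

In the rest of this section $\Omega$ is such a domain. We denote by $(\phi_l)$ an orthonormal basis of even eigenfunctions, with eigenvalues $\lambda_l$.

**Lemma 1.** *For every ball $D\subset B(0,1)$ and every $k_0$, there is a finite measure $\nu\ne0$, concentrated on $\bigcup_{k\ge k_0}D_k$, such that*

$$
m_l(\nu):=\int e^{-\lambda_l\tau(\xi)}\phi_l(\kappa(\xi))\,d\nu(\xi)=0\qquad\forall l.
$$

**Proof.** Increasing $k_0$, we can assume that for $k\ge k_0$ the balls $B_k$ are disjoint and $s_k-s_{k+1}\ge c2^{-k}$. Let $\nu_{k_0}$ be a Dirac mass in $D_{k_0}$. Given $\nu_{k_0},\dots,\nu_{k-1}$, put

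$$
a_l=e^{\lambda_ls_k}m_l(\nu_{k_0}+\dots+\nu_{k-1}),\qquad Y_k=\Big(\sum_l a_l^2\Big)^{1/2}.
$$

Weyl's bound and $\|\phi_l\|_\infty\le C\lambda_l^{n/4}$ show that $Y_k$ is finite. Consider the functional $g\mapsto-\sum_l a_l(g,\phi_l)$ on $E_{\Lambda_k}(\Omega)$. By (3) and the Hahn–Banach theorem, there is a measure $\nu_k$ on $D_k$ with

$$
\|\nu_k\|_{\mathcal M}\le e^{C_D\Lambda_k^{5/6}}Y_k,\qquad m_l(\nu_{k_0}+\dots+\nu_k)=0\quad\text{if }\lambda_l\le\Lambda_k .
$$

For $\lambda_l>\Lambda_k$ we have

$$
e^{\lambda_ls_{k+1}}|m_l(\nu_{k_0}+\dots+\nu_k)|\le e^{-c2^{-k}\lambda_l}\big(|a_l|+C\lambda_l^{n/4}\|\nu_k\|_{\mathcal M}\big).
$$

Summing the squares gives $Y_{k+1}\le\exp(C\Lambda_k^{5/6}-c2^{-k-1}\Lambda_k)Y_k$. Since $\Lambda_k$ grows doubly exponentially, $(Y_k)$ is bounded, and the bound

$$
\|\nu_{k+1}\|_{\mathcal M}\le C\exp(C\Lambda_k^{11/12}-c2^{-k-1}\Lambda_k)
$$

is summable. The measure $\nu=\sum_k\nu_k$ has the required properties. □

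**Proof of Theorem 1.** The function

$$
G(s)=\frac{\mu_2e^{\mu_1s}-\mu_1e^{\mu_2s}}{\mu_2-\mu_1}
$$

satisfies $G\le1$, with equality only at $0$, and is positive on $(-\infty,s_*)$ for some $s_*>0$. Choose $t_*\in(T_0,T_1)$ with $T_1-t_*<s_*$, put $s(t)=\tau(z_0)+t_*-t$, and define

$$
\varphi(x,t)=\frac{\mu_2e^{-\mu_1s(t)}\psi_1(x)-\mu_1e^{-\mu_2s(t)}\psi_2(x)}{\mu_2-\mu_1}.
$$

Then $\varphi$ is odd, and $\varphi(t)=e^{(T-t)\Delta}\bar g$ with $\bar g=\varphi(T)\ne0$.

Near $\kappa(z_0)$, the set $\{\theta_1=\theta_2\}$ is the graph of $\gamma$, and $\{\theta_1<\theta_2\}$ is one of its sides. Take a small $C^\infty$ domain $\omega^+\Subset\Omega$ on that side whose boundary contains $\kappa(\xi)$ for all $\xi$ near $z_0$. Note that $\varphi(\kappa(z_0),t)=G(t-t_*)$. Hence, if $\omega^+$ is small enough:

- $\varphi>0$ on $\overline{\omega^+}\times[T_0,T_1]$;
- $\overline{\omega^+}$ is disjoint from its reflection;
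- $t(\xi):=t_*+\tau(z_0)-\tau(\xi)$ lies in $(T_0,T_1)$ whenever $\kappa(\xi)\in\overline{\omega^+}$.

On $\overline{\omega^+}\times[T_0,T_1]$ we have $0<\varphi\le G(\theta_1(x)-s(t))\le1$, and $\varphi=1$ exactly on the compact set

$$
K=\{(\kappa(\xi),t(\xi)):\kappa(\xi)\in\partial\omega^+\}.
$$

Let $\omega=\omega^+\cup\sigma\omega^+$. Then $|\varphi|\le1$ on $Q_0$, with equality exactly on $K\cup\sigma K$.

Apply Lemma 1, with $k_0$ large, to infinitely many disjoint balls $D$, and transport the measures to $K$ by $\xi\mapsto(\kappa(\xi),t(\xi))$. We obtain mutually singular measures $\nu^i$ on $K$, which we normalize by $\|\nu^i\|_{\mathcal M}=2^{-i}$. By (1), the final state of $\nu^i+\sigma\nu^i$ is zero: its odd components vanish by symmetry, and its even components by Lemma 1.

Put $\nu=\sum_i\nu^i$, so that $|\nu|=\sum_i|\nu^i|$. The measures

$$
u_\alpha=|\nu|-\sigma|\nu|+\sum_i\alpha_i(\nu^i+\sigma\nu^i),\qquad\alpha\in[-1,1]^{\mathbb N},
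$$

all have the same final state $\bar y\in C^\infty(\bar\Omega)$. They are nonnegative on $K$ and nonpositive on $\sigma K$. Therefore $\|u_\alpha\|_{\mathcal M}=\int\varphi\,du_\alpha=(\bar y,\bar g)>0$.

Take $y_d=\bar y+\varepsilon\bar g/\|\bar g\|$. Then $(y_d,\bar g)>\varepsilon\|\bar g\|$, so $\|y_d\|>\varepsilon$. Every admissible $u$ satisfies

$$
\|u\|_{\mathcal M}\ge\int\varphi\,du=(y_u(T),\bar g)\ge(y_d,\bar g)-\varepsilon\|\bar g\|=(\bar y,\bar g).
$$

Thus every $u_\alpha$ is optimal. Equality forces $u$ to be carried by $K\cup\sigma K$, which proves (ii). The choices $\alpha_i\equiv1$ and $\alpha_i\equiv-1$ give the mutually singular solutions $2\nu^+-2\sigma\nu^-$ and $2\nu^--2\sigma\nu^+$. This proves (i). □

**Remark 1.** By Carathéodory's theorem, each $\nu_k$ in Lemma 1 can be taken finitely supported. The solutions $u_\alpha$ are then countable sums of spikes.

**Remark 2.** Inequality (3) would be false without a restriction such as evenness. Indeed, by (2), its right-hand side vanishes for $g=e^{-\mu_1s_k}\psi_1-e^{-\mu_2s_k}\psi_2$.

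## 3. Perturbation of the domain

We first recall three known facts.

**(A1)** Let $\mathcal U\subset\mathbb C^m$ be open and connected, and let $X\subset\mathcal U$ be compact. There is $c>0$ such that every holomorphic $u$ with $|u|\le1$ in $\mathcal U$ satisfies

$$
\max_X|u|\le\Big(\max_{y+B(0,t)}|u|\Big)^{c/|\log t|}\qquad\text{for }y\in X,\ 0<t\le c .
$$

Here the two-constants theorem passes from the real to the complex ball of radius $t$ with a fixed exponent. The three circles theorem and a chain of balls do the rest.

**(A2)** Suppose that $t\le1$ and $\|\Delta^ju\|_{L^2(B(x,t))}\le\Lambda^j$ for all $j\ge0$. Then $\sum_jy^{2j}(-\Delta)^ju/(2j)!$ is harmonic in $n+1$ variables. Hence $u$ extends holomorphically to $\mathbb B(x,c_*t)$, where $c_*=c_*(n)<1$, and is bounded there by $Ct^{-n/2}e^{\sqrt\Lambda}$.

**(A3)** ([12, Lemma 3]) Let $W$ be a Lipschitz domain, let $0<t_1<t_2<t_3$, and suppose that $W\cap B(x,t_3)$ is star-shaped with respect to $x\in W$. If $U$ is harmonic in this set and vanishes on $\partial W\cap B(x,t_3)$, then the norms $N_i=\|U\|_{L^2(W\cap B(x,t_i))}$ satisfy $N_2\le N_1^\vartheta N_3^{1-\vartheta}$, with $\vartheta=\log(t_3/t_2)/\log(t_3/t_1)$.

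Near the flat face, (A2) will be applied after odd reflection in $x_n$.

Let $\mathcal B$ be the space of complex even $C^2$ functions on $\mathbb R^d$ supported in $\{1\le|z|\le2\}$, with the $C^2$ norm $|\cdot|_2$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. For small, real, smooth $b\in\mathcal B$ put

$$
\Phi_b(x)=x+b(x')\chi(x_n)e_n,\qquad\Omega_b=\Phi_b(\Omega_0).
$$

We identify $L^2(\Omega_b)$ with $L^2(\Omega_0)$ by the unitary map $u\mapsto(1+b\chi')^{1/2}u\circ\Phi_b$. The Dirichlet operator $-\Delta$ becomes an operator $L_b$ with domain $H^2\cap H_0^1(\Omega_0)$. It commutes with $\sigma$ and equals $-\Delta$ where $x'\notin\operatorname{supp}b$.

The coefficients of $L_b$ make sense for small complex $b\in\mathcal B$, and $b\mapsto L_b\in\mathcal L(H^2\cap H^1_0,L^2)$ is holomorphic. By [13, Chapter VII], the eigenvalues $\mu_j$ and the odd eigenfunctions $\psi_j$ continue holomorphically in $b$. We normalize them by keeping $\int\psi_j^2$ constant. The dependence on $b$ is shown only when it is needed.

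We now construct $\gamma$ and $\tau$, starting from $b=0$. By (H) and analyticity, there is $z_0$ with $|z_0|<1/2$ and $\sigma z_0\ne z_0$ at which $h_1h_2\ne0$ and

$$
\nabla\log|h_2/h_1|(z_0)=(\mu_2-\mu_1)c_0e_0,\qquad c_0>0,\quad|e_0|=1 .
$$

Fix $r_0>0$ with $8r_0<\min\{c_*,|(z_0)_1|\}$. For small $\varrho>0$, scale the unperturbed eigenfunctions so that $\psi_j(z_0,\varrho)=1$. At this point

$$
\partial_n\log\psi_j=\varrho^{-1}+O(\varrho),\qquad\nabla_{x'}\log\psi_j=\nabla\log|h_j|(z_0)+O(\varrho^2).
$$

In particular $\partial_n(\theta_2-\theta_1)\ne0$. The implicit function theorem therefore solves (2) for $\gamma=\gamma_b(\xi)$ and $\tau=\tau_b(\xi)$, holomorphically in $(b,\xi)$ near $(0,z_0)$, with $\gamma_0(z_0)=\varrho$ and $\tau_0(z_0)=0$. Differentiating (2), we find $\nabla\gamma_0(z_0)=O(\varrho)$ and $\nabla\tau_0(z_0)\to c_0e_0$ as $\varrho\to0$.

We fix $\varrho\le10^{-3}r_0$, then $r_1\le10^{-3}\varrho$, and then $r_2>0$. We take them so small that, for $|b|_2\le2r_2$ and $\xi\in\mathbb B(z_0,4r_1)$, the system (2) remains nondegenerate and

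$$
|\gamma-\varrho|\le10^{-3}\varrho,\qquad|\nabla\gamma|\le10^{-3},\qquad|\nabla\tau-c_0e_0|\le10^{-3}c_0, \tag{4}
$$

$$
|h_1(z^+)h_2(z^-)-h_2(z^+)h_1(z^-)|\ge c>0\quad\text{if }z^\pm\in\mathbb B(z_0\pm i\varrho e_0,\varrho/2). \tag{5}
$$

For $b=0$, (5) follows from the first order Taylor expansion of $h_2/h_1$ at $z_0$, because $|e_0\cdot(z^+-z^-)|\ge\varrho$. It persists for small $b$. Since $\Omega_0$ is convex, we can also assume that $\Omega_b$ is star-shaped with respect to the point $e_n$ when $b$ is real.

From now on, $C$ and $c$ depend only on the data fixed so far. The parameter $\Lambda$ is large, and $r=\Lambda^{-1/2}$. **The letter $M$ denotes any quantity of the form $\exp(C\Lambda^{4/5}(\log\Lambda)^C)$**, where $C$ may change at each occurrence.

We consider a real smooth $b\in\mathcal B$, a number $\ell$ and a point $\bar\xi$ such that

$$
|b|_2\le r_2,\qquad b=0\ \text{ for }|z|<1+4\ell,\qquad(\log\Lambda)^{-15}\le\ell\le\tfrac14,\qquad\bar\xi\in B(z_0,r_1), \tag{6}
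$$

and we put $\bar s=\tau_b(\bar\xi)$. By domain monotonicity, $L_b$ has at most $C\Lambda^{n/2}$ eigenvalues below $3\Lambda$. Choose $\Lambda'\in[\Lambda,2\Lambda]$ at distance at least $\Lambda^{-n}$ from its spectrum, and let $V=E_{\Lambda'}(\Omega_b)$. For $g\in V$ and $p\in\mathcal B$ with $|p|_2\le\Lambda^{-n-2}$, define

$$
f_p(\cdot,s)=-\frac1{2\pi i}\oint_{|\lambda|=\Lambda'}e^{-s\lambda}(L_{b+p}-\lambda)^{-1}g\,d\lambda,\qquad
\mathcal T(p)g(\xi)=f_p\big(\kappa_{b+p}(\xi),\tau_{b+p}(\xi)-\bar s\big). \tag{7}
$$

On the circle, $(L_b-\lambda)^{-1}$ has norm at most $C\Lambda^{n+1}$ from $L^2$ to $H^2$. A Neumann series gives the same bound for $L_{b+p}$. Hence $\|L_{b+p}^jf_p(\cdot,s)\|\le M(2\Lambda)^j\|g\|$ for $|s|\le Cr$.

By (A2), $\mathcal T(p)g(\xi)$ is holomorphic in $p$ and in $\xi\in\mathbb B(\bar\xi,3r)$, and is bounded by $M\|g\|$. A dot will denote the derivative at $0$ in the direction $p$. For $|p|_2,|p'|_2\le\Lambda^{-n-3}$, Cauchy's inequalities give

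$$
\|\mathcal T(p)-\mathcal T(p')\|\le M|p-p'|_2,\qquad\|\mathcal T(p)-\mathcal T(0)-\dot{\mathcal T}(p)\|\le M|p|_2^2, \tag{8}
$$

in the norm of operators from $V$ to $C(\mathbb B(\bar\xi,3r))$.

## 4. Analysis of the shape derivative

In this section (6) holds, and $g\in V$ is fixed with $\|g\|=1$. All the estimates are uniform in $g$. Our aim is to show that $p\mapsto\dot{\mathcal T}(p)g$ has many more than $\dim V$ singular values of size at least $M^{-1}$. We write

$$
h(z,s)=\partial_nf_0((z,0),s),\qquad q(\xi,z)=(z-\xi)\cdot(z-\xi)+\gamma(\xi)^2 .
$$

Thus $q$ is the complexified squared distance from $\kappa(\xi)$ to the boundary point $(z,0)$. For a small constant $c$, let $\mathcal O$ be the union of the balls $\mathbb B(y,c(1+4\ell-|y|))$ with $y\in B(0,1+3\ell)$.

**Lemma 2.** *There is a function $F(\xi,z)$, even in $z$, holomorphic and bounded by $M$ on $\mathbb B(\bar\xi,3r)\times\mathcal O$, such that*

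$$
\dot{\mathcal T}(p)g(\xi)=\int F(\xi,z)p(z)\,dz
$$

*for every smooth $p\in\mathcal B$ supported in $\{|z|<1+3\ell\}$. For real $z\in B(z_0,r_0)$,*

$$
F=q^{-n/2}A+A_1\log q+A_2, \tag{9}
$$

*where $A,A_1,A_2$ are holomorphic and bounded by $M$ on $\mathbb B(\bar\xi,3r)\times\mathbb B(z_0,r_0)$, and $A_1=0$ if $n$ is odd. On $\{q=0\}$ we have $A=-c_n\gamma a$, where $c_n>0$ and*

$$
a(\xi,z)=h(z,\tau(\xi)-\bar s)-\eta_1(\xi)h_1(z)-\eta_2(\xi)h_2(z) \tag{10}
$$

*for some holomorphic functions $\eta_j$ bounded by $M$.*

**Proof.** Let $G_\lambda(x,y)$ be the kernel of $(L_b-\lambda)^{-1}$, and put $P_\lambda(x,z)=\partial_{y_n}G_\lambda(x,(z,0))$. We have $\dot L=\Delta Y-Y\Delta$, where $Y=p(x')(\chi\partial_n+\chi'/2)$. Hence $\dot L\phi_l=(\Delta+\lambda_l)Y\phi_l$ for each eigenpair $(\lambda_l,\phi_l)$ of $L_b$. For $|x'|<1$, Green's formula gives

$$
(L_b-\lambda)^{-1}\dot L\phi_l(x)=(\lambda_l-\lambda)(L_b-\lambda)^{-1}Y\phi_l(x)+\int P_\lambda(x,z)\,\partial_n\phi_l(z,0)\,p(z)\,dz .
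$$

Differentiating (7), we obtain

$$
\begin{aligned}
\dot f(x,s)={}&-\sum_l e^{-s\lambda_l}\phi_l(x)(Yg,\phi_l)\\
&-\sum_l(g,\phi_l)\int\Big(\frac1{2\pi i}\oint\frac{e^{-s\lambda}P_\lambda(x,z)}{\lambda-\lambda_l}\,d\lambda\Big)\partial_n\phi_l(z,0)\,p(z)\,dz,
\end{aligned} \tag{11}
$$

where the sums run over orthonormal eigenfunctions with eigenvalues inside the contour.

By our normalization, $\dot\psi_j$ is the derivative of the spectral projection, applied to $\psi_j$. It is therefore given by (11) with $g=\psi_j$, $s=0$, and a circle of fixed small radius around $\mu_j$. Also, $\dot\mu_j=\|\psi_j\|^{-2}\int h_j^2p\,dz$ by Hadamard's formula.

Differentiating (2) expresses $\dot\gamma$ and $\dot\tau$ in terms of $\dot\psi_j\circ\kappa$ and $\dot\mu_j$, with bounded holomorphic coefficients. By the chain rule,

$$
\dot{\mathcal T}(p)g=\dot f(\kappa,\tau-\bar s)-\sum_{j=1}^2\eta_j\,\dot\psi_j\circ\kappa+\sum_{j=1}^2\tilde\eta_j\,\dot\mu_j, \tag{12}
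$$

where $\eta_j,\tilde\eta_j$ are holomorphic in $\xi$, independent of $p$, and bounded by $M$. Thus $\dot{\mathcal T}(p)g=\int F_0\,p\,dz$ for a kernel $F_0$.

Call a kernel *regular* if it is holomorphic and bounded by $M$ for $\xi\in\mathbb B(\bar\xi,3r)$ and $z\in\mathcal O\cup\mathbb B(z_0,r_0)$. By (A2), the first line of (11) and the terms $\dot\mu_j$ contribute regular kernels. It remains to describe $P_\lambda$.

The series for the Bessel functions provide a fundamental solution $\mathcal E_\lambda(|x|^2)$ of $-\Delta-\lambda$ of the form

$$
\mathcal E_\lambda(q)=q^{1-n/2}J(\lambda q)+\lambda^{n/2-1}\tilde J(\lambda q)\log q .
$$

Here $J(t)$ and $\tilde J(t)$ are entire and $O(e^{C\sqrt{|t|}})$, $J(0)>0$, and $\tilde J=0$ for odd $n$. With $\bar y=(y',-y_n)$, set

$$
\mathcal R(x,y)=G_\lambda(x,y)-\mathcal E_\lambda(|x-y|^2)+\mathcal E_\lambda(|x-\bar y|^2).
$$

After odd reflection in $x_n$ and $y_n$, this kernel solves $(\Delta+\lambda)\mathcal R=0$ in each variable on the cylinder $\{|x'|<1+4\ell,\ |x_n|<3\}$. For $\lambda$ on our contours, it defines an operator of norm at most $M$ on $L^2$ of that cylinder. Applying (A2) in $x$ gives $\|\mathcal R(x,\cdot)\|_{L^2}\le M$ for $x\in\mathbb B((z_0,0),r_0)$. Applying it next in $y$ shows that $\partial_{y_n}\mathcal R(\kappa(\xi),(z,0))$ is regular. Hence

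$$
P_\lambda(\kappa(\xi),z)=-4\gamma(\xi)\,\mathcal E_\lambda'(q(\xi,z))+\text{a regular kernel}.
$$

The first term is entire in $\lambda$, so its contribution to (11) is the residue at $\lambda_l$. Its leading part at $q=0$ is $c_n\gamma q^{-n/2}$, where $c_n=(2n-4)J(0)$ does not depend on $\lambda$. Together with (12), this proves (9) and (10) for $F_0$.

For $z\in\mathcal O$ we have $\operatorname{Re}q\ge\varrho^2/2$, so $F_0$ is holomorphic and bounded by $M$ there. Since $p$ is even, we can take $F(\xi,z)=\frac12(F_0(\xi,z)+F_0(\xi,\sigma z))$. The second term is holomorphic and bounded by $M$ for $z\in\mathbb B(z_0,r_0)$. Indeed, the estimates above also hold near $\sigma z_0$, and $\operatorname{Re}q(\xi,\sigma z)\ge r_0^2$ by the choice of $r_0$. So the lemma holds with $c_n$ halved. □

The first term of (10) comes from the motion of the eigenfunctions, and the other two from the motion of the contact set. We now show that they cannot cancel on $\{q=0\}$. Let $\mathcal S=\{e\in\mathbb C^d: e\cdot e=1,\ |e|\le2\}$, and note that $q(\xi,\xi+i\gamma(\xi)e)=0$ for $e\in\mathcal S$.

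**Lemma 3.** *There are $\xi_*\in B(\bar\xi,r)$ and $e\in\mathcal S$ such that $|a(\xi_*,\xi_*+i\gamma(\xi_*)e)|\ge M^{-1}$.*

**Proof.** Let $m$ be the maximum of this quantity over $B(\bar\xi,r)\times\mathcal S$. We may assume $m\le1$. Call a function *small* if it is bounded by $Mm^{c/\log\Lambda}$ for some constant $c>0$. It suffices to prove that $\|g\|=1$ is small.

*Step 1: the functions $\eta_j$ are almost constant on the level sets of $\tau$.* Let $\xi$ and $\tilde\xi=\xi+tv$, with $t>0$ and $|v|=1$, be points of $B(\bar\xi,r)$ with the same value of $\tau$. By Rolle's theorem and (4), $|v\cdot e_0|\le10^{-3}$. Let $v^\perp$ be the normalized projection of $e_0$ orthogonal to $v$, and put

$$
\alpha=\frac{t^2+\gamma(\tilde\xi)^2-\gamma(\xi)^2}{2t\gamma(\xi)},\qquad e^\pm=-i\alpha v\pm\sqrt{1+\alpha^2}\,v^\perp,\qquad z^\pm=\xi+i\gamma(\xi)e^\pm .
$$

A direct computation gives $q(\xi,z^\pm)=q(\tilde\xi,z^\pm)=0$. By (4), $|\alpha|\le10^{-2}$. Hence $z^\pm$ belong to the balls in (5), and also to both $\xi+i\gamma(\xi)\mathcal S$ and $\tilde\xi+i\gamma(\tilde\xi)\mathcal S$. Subtracting the values of (10), we get

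$$
\Big|\sum_{j=1}^2(\eta_j(\xi)-\eta_j(\tilde\xi))h_j(z^\pm)\Big|\le2m .
$$

By (5), $|\eta_j(\xi)-\eta_j(\tilde\xi)|\le Cm$.

*Step 2: $h$ is small.* Fix $\xi\in B(\bar\xi,r/2)$. Since $d\ge2$, the level set of $\tau$ contains an analytic curve $\xi(t)$ with $\xi(0)=\xi$ and unit velocity $v$ at $t=0$. By (4) and the implicit function theorem, the curve can be taken holomorphic and bounded on a disc of fixed radius. For $y$ orthogonal to $v$, put

$$
\Psi(t,y)=\xi(t)+i\gamma(\xi(t))\big(y+\sqrt{1-y\cdot y}\;v\big).
$$

By Step 1, $|a(\xi,\Psi(t,y))|\le Cm$ for real $(t,y)$ of norm at most $cr$. By (A1), this function is small on a complex ball of fixed radius.

The differential of $\Psi$ at the origin is $(t,y)\mapsto t(1+iv\cdot\nabla\gamma)v+i\gamma y$, which has a uniformly bounded inverse. So $a(\xi,\cdot)$ is small on a complex ball of fixed radius around $\Psi(0)$. It is holomorphic and bounded by $M$ in the $2r_0$-neighborhood of $B(0,1/2)$ in $\mathbb C^d$. By (A1), it is small on $\mathbb B(0,r_0)$.

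Now $h$ is even in $z$, while $h_1$ and $h_2$ are odd. The even part of $a(\xi,\cdot)$ is therefore $h(\cdot,\tau(\xi)-\bar s)$. As $\xi$ varies, $\tau(\xi)-\bar s$ covers $[-cr,cr]$. Applying (A1) in the variable $s/r$, we conclude that

$$
H:=\max\{|h(z,s)|:z\in\mathbb B(0,r_0),\ s\in\mathbb C,\ |s|\le r\}
$$

is small.

*Step 3: $g$ is small.* The function $f_0$ solves the heat equation and is odd in $x_n$. Its Taylor series in $x_n$ gives

$$
g(z,x_n)=\sum_{k\geq0}\frac{x_n^{2k+1}}{(2k+1)!}(\partial_s-\Delta_z)^kh(z,0).
$$

On $\mathbb B(0,r_0/2)$ we have $|\partial_s^i\Delta_z^jh(z,0)|\le H\,i!\,r^{-i}C^j(2j)!$. Since $i!\,(2j)!/(2i+2j)!\le1/i!$, it follows that

$$
|g(z,x_n)|\le H\sum_{i,j}\frac{(2|x_n|^2/r)^i}{i!}(2C|x_n|^2)^j\le CHe^{C/r}\qquad\text{for complex }|x_n|\le c .
$$

Thus $g$ is small on a fixed complex ball around $0$. By (A1) and (A2), it is also small on one around $e_n$.

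The function $U(x,y)=\sum_l(g,\phi_l)\phi_l(x)\cosh(\sqrt{\lambda_l}\,y)$ is harmonic in $\Omega_b\times\mathbb R$ and vanishes on the boundary. It equals the series in (A2) for $u=g$, so it is small on a fixed ball around $(e_n,0)$. Its $L^2$ norm is at least $\|g\|$ on $\Omega_b\times(0,1)$, and at most $M$ on $\Omega_b\times(-C,C)$. We apply (A3) with center $(e_n,0)$ and fixed large $t_2,t_3$, and conclude that $\|g\|$ is small. □

A singularity with a nonzero coefficient forces the kernel to have large rank. To state this, put

$$
R=\lfloor\Lambda^{4/5}\rfloor,\qquad N=\binom{R+d}{d},\qquad F_\alpha(z)=\frac1{\alpha!}\partial_\xi^\alpha F(\xi_*,z)\quad(|\alpha|\le R).
$$

Observe that $\Lambda^{CR}\le M$ and $N!\le M^N$.

**Lemma 4.** *There are at most $N$ real points $y_j$ in the annulus $\mathcal A=\{1+\frac54\ell\le|z|\le1+\frac74\ell\}$ such that the matrix $(F_\alpha(y_j))$ has at least $N/4$ singular values not smaller than $M^{-1}$.*

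**Proof.** *Step 1: a determinant of Taylor coefficients.* For a holomorphic germ $H(\xi,z)$ at a point of $\mathbb C^d\times\mathbb C^d$, let $\mathcal D[H]$ be the determinant of the $N\times N$ matrix

$$
\Big(\frac{\partial_\xi^\alpha\partial_z^\beta H}{\alpha!\,\beta!}\Big)_{|\alpha|,|\beta|\le R}
$$

at that point. We use three properties.

- If $H$ is multiplied by a function of $\xi$ alone or of $z$ alone, then $\mathcal D[H]$ is multiplied by the $N$-th power of its value at the point. Indeed, multiplication acts triangularly on Taylor coefficients.
- A change of variable in $\xi$ or in $z$ multiplies $\mathcal D[H]$ by its Jacobian to the power $NR/n$. Indeed, the action is block triangular, the diagonal blocks are the symmetric powers of the differential, and $\sum_{j\le R}\binom{j+d-1}{d}=NR/n$.
- At the origin, $\mathcal D[(1-u\cdot w)^{-n/2}]\ge1$. Indeed, the matrix is diagonal, with entries $\frac n2(\frac n2+1)\cdots(\frac n2+|\alpha|-1)/\alpha!\ge1$.

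*Step 2: behavior at the singularity.* Put $\gamma_*=\gamma(\xi_*)$ and $z(\zeta)=\xi_*+\gamma_*\zeta e$. Then $z(\zeta)\in\mathbb B(z_0,r_0/2)$ for $|\zeta|\le4$, and

$$
\hat q:=q(\xi_*,z(\zeta))=\gamma_*^2(1+\zeta^2).
$$

For $0<|\zeta-i|\le1/2$, define a germ at $(\xi_*,z(\zeta))$, using principal branches, by

$$
H_\zeta=\begin{cases}(q/\hat q)^{-n/2}A,& n\text{ odd},\\[2pt] (q/\hat q)^{-n/2}A+\hat q^{\,n/2}\big(A_1\log(q/\hat q)+A_2\big),& n\text{ even}.\end{cases}
$$

Its Taylor coefficients are meromorphic in $\zeta$, with a pole at most at $i$. We compute the limit of $\hat q^{\,NR}\mathcal D[H_\zeta]$ there.

At $(\xi_*,z(i))$ we have

$$
\Theta:=\nabla_\xi q\cdot\nabla_zq=4\gamma_*^2\big(1+ie\cdot\nabla\gamma(\xi_*)\big),\qquad|\Theta|\ge\varrho^2 .
$$

Hence the bilinear product pairs the hyperplanes $(\nabla_\xi q)^\perp$ and $(\nabla_zq)^\perp$ nondegenerately. Choose bases $v_2,\dots,v_d$ and $v_2',\dots,v_d'$ of these hyperplanes with $2v_j\cdot v_k'=\delta_{jk}$. Put $v_1=\nabla_zq/\Theta$ and $v_1'=\nabla_\xi q/\Theta$. Then $\det(v_j)\det(v_k')=2^{1-d}/\Theta$.

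Let $\zeta\to i$ along the curve on which $\hat q=t^2$, with $t\downarrow0$, and substitute

$$
\xi=\xi_*+t^2u_1v_1+t\sum_{j\ge2}u_jv_j,\qquad z=z(\zeta)+t^2w_1v_1'+t\sum_{j\ge2}w_jv_j' .
$$

The product of the two Jacobians is $t^{2n}2^{1-d}/\Theta$. Write $u'=(u_2,\dots,u_d)$ and $w'=(w_2,\dots,w_d)$. Since $\zeta-i=O(t^2)$ and $\partial_\xi\partial_zq=-2I$, Taylor's formula gives

$$
q/\hat q\longrightarrow q_0:=1+U+W-u'\cdot w',
$$

where $U-u_1$ is a quadratic form in $u'$, and $W-w_1$ is one in $w'$. Consequently $H_\zeta\to A_*q_0^{-n/2}$ uniformly near $u=w=0$, where $A_*=A(\xi_*,z(i))$. Moreover,

$$
q_0=(1+U)(1+W)(1-\tilde u\cdot\tilde w),\qquad\tilde u=\frac{(U,u')}{1+U},\qquad\tilde w=\frac{(W,w')}{1+W},
$$

and the maps $u\mapsto\tilde u$ and $w\mapsto\tilde w$ have Jacobian $1$ at the origin.

By Step 1, $\hat q^{\,NR}\mathcal D[H_\zeta]$ has a finite limit along the curve. By Lemmas 2 and 3, the modulus of this limit is at least

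$$
|2^{d-1}\Theta|^{NR/n}|A_*|^N\ge M^{-N}.
$$

The meromorphic function $\hat q^{\,NR}\mathcal D[H_\zeta]$ is therefore holomorphic at $i$. The maximum principle gives a point $\zeta_1$ with

$$
|\zeta_1-i|=\tfrac12,\qquad|\mathcal D[H_{\zeta_1}]|\ge M^{-N}. \tag{13}
$$

*Step 3: return to the real boundary.* Using (9), continue $F$ from $\zeta=0$ along the segment to $i/2$, and then counterclockwise along the circle $|\zeta-i|=1/2$ to $\zeta_1$. Call the resulting germ $F^0$, and let $F^1$ be the germ after one more turn. Then

$$
H_{\zeta_1}=\tfrac12\hat q^{\,n/2}(F^0-F^1)\quad(n\text{ odd}),\qquad H_{\zeta_1}=\hat q^{\,n/2}\Big(F^0-\frac{\log\hat q}{2\pi i}(F^1-F^0)\Big)\quad(n\text{ even}).
$$

In both cases the coefficients of $F^0$ and $F^1$ are bounded.

The determinant of a sum of two matrices is a signed sum of at most $4^N$ products of complementary minors. Within distance $1/4$ of our paths, all the minors of the Taylor matrix of $F$ are bounded by $M^N$, by Cauchy's inequalities. So (13) yields a minor of $F^0$ or $F^1$, of order $m\ge N/2$, whose modulus is at least $M^{-N}$.

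Regard this minor as a function $\mathfrak m(z)$ of the base point $(\xi_*,z)$. We propagate the lower bound by repeated use of (A1).

First we go back along the path to a small disc around $\zeta=0$. This takes a bounded number of discs and returns us to the original branch of $F$.

Next we follow the real radial segment from $\xi_*$ to a point $\hat y$ with $|\hat y|=1+\frac32\ell$. On the balls defining $\mathcal O$, with their radii halved, we have $|\mathfrak m|\le M^N$. A chain of $O(\log(1/\ell))$ of these balls suffices, so the product of the exponents is at least $\ell^C\ge(\log\Lambda)^{-C}$. This loss is absorbed in $M$.

A last application of (A1) gives $y\in B(\hat y,1/\Lambda)$ with $|\mathfrak m(y)|\ge M^{-N}$.

Now express each column of this minor by Cauchy's formula on the polydisc of radius $1/\Lambda$ around $y$. By multilinearity, there are points $y_1,\dots,y_m$ in the polydisc with $|\det(F_\alpha(y_j))|\ge M^{-N}$, where $\alpha$ runs over the rows of the minor. Applying (A1) to

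$$
t\mapsto\det\big(F_\alpha(\operatorname{Re}y_j+t\operatorname{Im}y_j)\big),\qquad|t|<2,
$$

we get the same bound with real points, and these lie in $\mathcal A$.

The $m$ singular values of this matrix are at most $M$, and their product is at least $M^{-N}$. Since $m\ge N/2$, at least $m/2$ of them are not smaller than $M^{-1}$. Adding the remaining rows does not decrease them. □

## 5. Proof of the spectral inequality

We first obtain the inequality at a single frequency scale. Put $\delta=\exp(-\Lambda^{5/6})$, so that $M\le\delta^{-o(1)}$ as $\Lambda\to\infty$.

**Lemma 5.** *Assume (6), with $\Lambda$ larger than a fixed constant. There is a real smooth $p\in\mathcal B$, supported in $\{1+\ell\le|z|\le1+2\ell\}$ and satisfying $\|p\|_{C^j}\le C_jM^{j+1}\delta$ for all $j$, with the following property. If $b'\in\mathcal B$ is real and smooth, and $|b'-b-p|_2\le\delta^2$, then*

$$
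\delta^2\|g\|\le\max_{\xi\in\mathbb B(\bar\xi,2r)}\big|(e^{(\tau_{b'}(\xi)-\bar s)\Delta}g)(\kappa_{b'}(\xi))\big|\qquad\forall g\in E_\Lambda(\Omega_{b'}). \tag{14}
$$

**Proof.** Let $M_1$ be a quantity of type $M$ that is sufficiently large compared with those in Lemmas 2 and 4. Take an $M_1^{-1}$-net $(y^i)_{i\in I}$ of $\mathcal A$, with $|I|\le M$. Let $\rho$ be a radial mollifier of radius $M_1^{-1}$, and put

$$
p_i=\tfrac12\big(\rho(\cdot-y^i)+\rho(\cdot-\sigma y^i)\big),\qquad p=\delta\sum_{i\in I}X_ip_i,
$$

where the $X_i$ are independent standard Gaussian variables. The functions $p_i$ do not depend on $g$.

Fix $g\in V$ with $\|g\|=1$, and take the points $\xi_*$ and $y_j$ of Section 4. Consider the real matrix $\mathsf A_g$ with entries

$$
\frac1{\alpha!}\partial^\alpha_\xi\big(\dot{\mathcal T}(p_i)g\big)(\xi_*)=\int F_\alpha p_i\,dz,\qquad|\alpha|\le R,\ i\in I.
$$

Each $F_\alpha$ is even, and its gradient is bounded by $M$ near $\mathcal A$. Hence every column of $(F_\alpha(y_j))$ is within $M/M_1$ of a column of $\mathsf A_g$, with this $M$ independent of $M_1$. Repetition of columns changes singular values by a factor of at most $\sqrt N$. So Lemma 4 shows that $\mathsf A_g$ has at least $N/4$ singular values not smaller than $M^{-1}$.

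Suppose that

$$
\max_{\mathbb B(\bar\xi,2r)}|\mathcal T(0)g+\dot{\mathcal T}(p)g|\le\delta^{3/2}. \tag{15}
$$

By Cauchy's inequalities at $\xi_*$, the vector $\mathsf A_gX$ then lies in a deterministic ball of radius $M\delta^{1/2}$. By the singular value decomposition and the rotation invariance of $X$, the probability of (15) is at most

$$
(M\delta^{1/2})^{N/4}\le\delta^{N/12}.
$$

The unit sphere of $V$ has a $\delta^2$-net with at most $\delta^{-3\dim V}$ elements. We have

$$
\dim V\le C\Lambda^{n/2},\qquad N\ge c\Lambda^{4(n-1)/5},\qquad\frac{4(n-1)}5>\frac n2\quad\text{for }n\ge3. \tag{16}
$$

Hence the probability that (15) holds for some $g$ in the net tends to zero as $\Lambda\to\infty$. Also, $\sum_i|X_i|\le2|I|$ with probability at least $1/2$. Fix an outcome for which this bound holds and (15) fails on the whole net. Then $p$ satisfies the stated estimates.

Let $p'=b'-b$. By (8), every unit vector $g\in V$ satisfies

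$$
\max_{\mathbb B(\bar\xi,2r)}|\mathcal T(p')g|\ge\delta^{3/2}-M\delta^2\ge\delta^2 .
$$

Let $\Pi$ and $\Pi'$ be the spectral projections of $L_b$ and $L_{b'}$ on $(0,\Lambda')$. They commute with $\sigma$, and $\|\Pi'-\Pi\|\le M\delta<1$. Therefore $\Pi'$ maps $V$ onto $E_{\Lambda'}(\Omega_{b'})$. Since $f_{p'}(\cdot,s)=e^{-sL_{b'}}\Pi'g$ and $\|\Pi'g\|\le\|g\|$, we obtain (14). □

**Proof of Theorem 2.** Take $\Lambda_1$ large, and put

$$
\Lambda_{k+1}=\Lambda_k^{11/10},\qquad\ell_k=4^{-k},\qquad\delta_k=\exp(-\Lambda_k^{5/6}).
$$

Since $(11/10)^{15}>4$, we have $\ell_k\ge(\log\Lambda_k)^{-15}$.

Starting from $b_0=0$, apply Lemma 5 to $(\Lambda_k,b_{k-1},\ell_k,\xi_k)$. Call the resulting perturbation $p_k$, and set $b_k=b_{k-1}+p_k$. Then $b_k$ vanishes for $|z|<1+\ell_k=1+4\ell_{k+1}$. If $\Lambda_1$ is large, then $|p_k|_2\le\delta_k^{1/2}$. So (6) holds at every step, and

$$
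\sum_{i>k}|p_i|_2\le\delta_k^2\qquad\forall k\ge1 .
$$

For each $j$, the series $\sum_k\|p_k\|_{C^j}$ converges, and its sum tends to zero as $\Lambda_1\to\infty$. Thus $b=\sum_kp_k$ is smooth, and $\Omega=\Omega_b$ is as close to $\Omega_0$ as we wish. Property (a) was established in Section 3.

Inequality (14) holds with $b'=b$ at every step $k$. The number $\bar s$ used at that step differs from $s_k$ by $O(\Lambda_k^{-1/2})$. So $e^{\pm(\bar s-s_k)\Delta}$ has norm at most $e^{C\sqrt{\Lambda_k}}$ on $E_{\Lambda_k}(\Omega)$.

For $g$ in this space, let $u(\xi)=(e^{(\tau(\xi)-s_k)\Delta}g)(\kappa(\xi))$. With $r=\Lambda_k^{-1/2}$, (14) and (A2) give

$$
e^{-3\Lambda_k^{5/6}}\|g\|\le\max_{\mathbb B(\xi_k,2r)}|u|\le\max_{\mathbb B(\xi_k,3r)}|u|\le e^{\Lambda_k^{5/6}}\|g\| .
$$

Applying (A1) in the variable $(\xi-\xi_k)/r$, with a fixed ball inside $D$, we get (3). □

## 6. The dimensions one and two

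In one dimension, an elementary argument shows that uniqueness holds for every control region allowed in (P).

**Proposition 1.** *If $n=1$ and $\omega$ has finitely many components, then* (P) *has at most one solution.*

**Proof.** Suppose that the minimum $J>0$ is attained. The convex set $\{y_u(T):\|u\|_{\mathcal M}\le J\}$ does not meet the open ball of radius $\varepsilon$ around $y_d$. Separating them, we find $g\ne0$ such that $\varphi(t)=e^{(T-t)\Delta}g$ satisfies

$$
J\sup_{Q_0}|\varphi|\le(y_d,g)-\varepsilon\|g\| .
$$

By analyticity the supremum is positive, and we normalize it to be $1$. By (1), every solution has final state $y_d-\varepsilon g/\|g\|$ and is carried by $K=\{(x,t)\in Q_0:|\varphi(x,t)|=1\}$.

The strong maximum principle and analyticity exclude the points of $\omega\times[T_0,T_1)$ from $K$. The analytic function $\varphi(\cdot,T_1)$ vanishes on $\partial\Omega$, so it takes the values $\pm1$ finitely often. For each of the finitely many $x\in\Omega\cap\partial\omega$, the function $\varphi(x,\cdot)$ is analytic on $(-\infty,T)$ and tends to zero at $-\infty$. So it takes the values $\pm1$ finitely often in $[T_0,T_1]$. Hence $K$ is finite.

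The difference of two solutions is therefore a finite combination of Dirac masses with zero final state. Suppose that it is nonzero, and let $t$ be the last instant at which it acts. By backward uniqueness, its state vanishes after $t$. But the limit of that state from the right at $t$ is a continuous function plus a nonzero combination of Dirac masses, a contradiction. □

Our construction does not reach $n=2$. It uses about $R^{n-1}$ Taylor coefficients on the contact set to handle about $\Lambda^{n/2}$ modes, as in (16), while Lemma 1 needs $R$ to be much smaller than $\Lambda$. These two requirements are compatible only for $n>2$. We do not know whether (P) always has a unique solution in the plane, nor whether uniqueness can fail in a prescribed domain such as a ball of $\mathbb R^3$.

## References

[1] E. Casas, E. Zuazua, Spike controls for elliptic and parabolic PDEs, Systems Control Lett. 62 (2013) 311–318.

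[2] E. Casas, B. Vexler, E. Zuazua, Sparse initial data identification for parabolic PDE and its finite element approximations, Math. Control Relat. Fields 5 (2015) 377–399.

[3] E. Casas, K. Kunisch, Using sparse control methods to identify sources in linear diffusion-convection equations, Inverse Problems 35 (2019) 114002.

[4] E. Casas, K. Kunisch, Parabolic control problems in space-time measure spaces, ESAIM Control Optim. Calc. Var. 22 (2016) 355–370.

[5] N. Burq, I. Moyano, Propagation of smallness and control for heat equations, arXiv:1912.07402.

[6] A.W. Green, K. Le Balc'h, J. Martin, M.-A. Orsoni, On the dimension of observable sets for the heat equation, arXiv:2407.20954.

[7] J. Galkowski, M. Léautaud, Control from an interior hypersurface, arXiv:1711.03939.

[8] C. Castro, E. Zuazua, Unique continuation and control for the heat equation from an oscillating lower dimensional manifold, SIAM J. Control Optim. 43 (2005) 1400–1434.

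[9] K. Uhlenbeck, Generic properties of eigenfunctions, Amer. J. Math. 98 (1976) 1059–1078.

[10] A.E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, Adv. Math. 195 (2005) 491–523.

[11] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, Comm. Partial Differential Equations 20 (1995) 335–356.

[12] J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, Observability inequalities and measurable sets, J. Eur. Math. Soc. 16 (2014) 2433–2475; arXiv:1202.4876.

[13] T. Kato, Perturbation Theory for Linear Operators, second ed., Springer, Berlin, 1976.
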